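# Completing Partially Optimal Assignments: Approximating the Duality Gap for MAP Inference in Binary Pairwise MRFs

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum a posteriori (MAP) inference in a Markov random field (MRF) is commonly approached through linear programming (LP) relaxation or dual decomposition (DD). For binary pairwise MRFs both methods fix some variables optimally, but they give no guarantee for the others. In this paper, we show that solving the relaxation repeatedly, with perturbed potentials, completes the partial assignment at a cost proportional to the duality gap $\gamma$.

Let $m$ be the size of the model, and let $\kappa\le m$ be the number of DD subproblems which a MAP assignment fails to minimise. With high probability, our randomised algorithm exceeds the LP bound by $O(\log(\kappa+2))\,\gamma$ after polylogarithmically many solves, and by $O(\sqrt{\log(\kappa+2)/\varepsilon})\,\gamma$ after $O(m^{\varepsilon})$ solves, for any fixed $\varepsilon\in(0,1]$. For polynomially bounded integer potentials it takes $O(m^{1+\varepsilon})$ arithmetic operations. The same bounds hold for Min 2CNF Deletion and Min UnCut, where the known factor $O(\sqrt{\log n})$ for $n$ variables comes from semidefinite programming. We also give a polynomial-time guarantee for higher order potentials on ordered labels, provided each potential is submodular after reversing the order of some of its arguments.

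## 1 Introduction

Many prediction tasks in computer vision and language processing amount to minimising the energy of a Markov random field (MRF). This problem, known as maximum a posteriori (MAP) inference, is NP-hard. The two standard ways of bounding it from below, linear programming (LP) relaxation and dual decomposition (DD) over trees, give the same bound [1, 2]. For binary pairwise MRFs they also give a partial solution, since the integral part of an LP optimum extends to a MAP assignment [3, 4].

Bauer, Nakajima, Görnitz and Müller [5] related this integral part to the complete assignments which DD produces on its trees. They suggested that such assignments will often be close to optimal, and asked whether DD reveals anything beyond the integral part. Behind both points lies one question: *can the relaxation be turned into a complete assignment of guaranteed quality when it is not tight?*

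The energy itself is a poor yardstick here, because adding a constant changes every ratio (see [6] for hardness results). We measure from the LP bound $\mathrm{LB}$ instead. Every assignment exceeds $\mathrm{LB}$ by at least the duality gap $\gamma$, and we look for one which exceeds it by a small multiple of $\gamma$. Such a guarantee is invariant under reparametrisation and gives an exact solution when the relaxation is tight. Simply reading off the minimisers of spanning trees does not achieve it (Section 5).

Let $m$ be the number of potentials. Let $\kappa$ be the number of them whose subproblem, at a dual optimum, is not minimised by a MAP assignment. We obtain the following results, each by a randomised algorithm which succeeds with high probability:

- for binary pairwise MRFs, polylogarithmically many solves of the relaxation, with perturbed potentials on the fractional part, give energy at most $\mathrm{LB}+O(\log(\kappa+2))\,\gamma$
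- for the same models and any fixed $\varepsilon\in(0,1]$, the factor improves to $O(\sqrt{\log(\kappa+2)/\varepsilon})$ with $O(m^\varepsilon)$ solves; for polynomially bounded integer potentials this takes $O(m^{1+\varepsilon})$ arithmetic operations in total
- for potentials of order at most $r$ on $k$ ordered labels, each submodular up to reversing some of its arguments, the factor $O\big(r^2\sqrt{\log(rk(\kappa+2))}\big)$ is attainable in polynomial time.

For binary pairwise MRFs on $n$ variables, a factor $O(\sqrt{\log n})$ in polynomial time already follows from the semidefinite algorithm for Min 2CNF Deletion [7]. We go beyond it in two ways. Our factor depends on $\kappa$ and not on the size of the model. Moreover, our running time is close to linear, whereas the fastest earlier algorithms we know of for that factor are roughly cubic [8]. When $\kappa=n^{\Omega(1)}$ the two factors have the same order.

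The algorithm perturbs the unary potentials where the current assignment disagrees with the subproblems. If the LP bound drops, the integral part of the perturbed problem improves the assignment. Otherwise the dual solution reveals pairs of variables whose relative labels are mostly respected by any good assignment, and these pairs guide the next perturbation.

## 2 Notation and Background

### 2.1 MAP Inference and its LP Relaxation

We consider variables $x_i\in S$, $i\in\mathcal V$, and an energy
$$E(x)=\sum_{\alpha}\theta_\alpha(x_\alpha),$$
where $\alpha$ ranges over $m\ge2$ subsets of $\mathcal V$, including all single nodes. In a *binary pairwise* MRF we have $S=\{-1,+1\}$, and the subsets are the nodes and edges of a graph.

The LP relaxation minimises $\sum_\alpha\sum_{x_\alpha}\mu_\alpha(x_\alpha)\theta_\alpha(x_\alpha)$ over distributions $\mu_\alpha$ whose node marginals agree. We write $\mathrm{LB}$ for its value, and call $\gamma=\min_xE(x)-\mathrm{LB}$ the *duality gap*.

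For a binary pairwise MRF there is an optimum $\mu^*$ with all node marginals in $\{0,\frac12,1\}$ [3]. It splits $\mathcal V$ into an integral part $\mathcal I$ and a fractional part $\mathcal F$.

### 2.2 Dual Decomposition

We use one subproblem for each potential. The dual variables are unary functions $u_i^\alpha$ with $\sum_{\alpha\ni i}u^\alpha_i=0$, and DD maximises the sum of the minima of the functions $\theta_\alpha+\sum_{i\in\alpha}u_i^\alpha$. The maximum is $\mathrm{LB}$.

Fix a dual optimum, and let $\bar\theta_\alpha$ be the corresponding function minus its minimum. Then
$$E(x)-\mathrm{LB}=\sum_\alpha\bar\theta_\alpha(x_\alpha),\qquad \min\bar\theta_\alpha=0. \tag{1}$$
By complementary slackness, $\bar\theta_\alpha$ vanishes on the support of $\mu^*_\alpha$. For an arbitrary MAP assignment $x^*$ we put
$$\kappa=|\{\alpha:\bar\theta_\alpha(x^*_\alpha)>0\}|.$$
Our algorithms need neither $\kappa$ nor $\gamma$ as input.

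For binary pairwise MRFs, one maximum flow gives both $\mu^*$ and $\bar\theta$. If the potentials are integers, the resulting values of $\bar\theta$ are multiples of $\frac12$ [9], and hence $\kappa\le2\gamma$.

Operation counts assume exact real arithmetic and Gaussian sampling at unit cost. We write $t_+=\max\{t,0\}$.

## 3 From Partial to Complete Assignments

Subsection 3.1 puts known facts into the form we need. The new results are in Subsections 3.2 and 3.3. All proofs are in the supplementary material.

### 3.1 Reduction to the Fractional Part

A *literal* is a pair $a=(i,s)$ with $s=\pm1$, and its negation is $\neg a=(i,-s)$. For a family $y=(y_i)$ of numbers or vectors we write $y(a)=s\,y_i$.

A *conflict* is a pair $\{a,b\}$ of literals, possibly equal, with a cost $c_{ab}>0$. An assignment $x$ *violates* it if $x(a)=x(b)=1$. A *conflict system* is a set of conflicts, which we identify with the function
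$$H(y)=\sum_{\{a,b\}}c_{ab}\Big(\frac{y(a)+y(b)}2\Big)_+ .$$
On assignments, $H$ is the total violated cost. Minimising it is the weighted Min 2CNF Deletion problem, which contains Min UnCut. We say that $H$ has *size* $m\ge2$ if it has at most $m$ conflicts and at most $m$ variables.

**Lemma 1.** *For a binary pairwise MRF, the positive entries of $\bar\theta$ on the edges inside $\mathcal F$ form a conflict system $H$. The conflicts of each edge are contained in a set of the form $\{\{a,b\},\{\neg a,\neg b\}\}$. Every assignment satisfies $E(x)-\mathrm{LB}\ge H(x_{\mathcal F})$, with equality if $x$ agrees with $\mu^*$ on $\mathcal I$.*

For a vector $h$ indexed by the variables of $H$, define
$$\delta(h)=\max_{\|y\|_\infty\le1}\big(\langle h,y\rangle-H(y)\big).$$
For the systems in Lemma 1, $H(y)$ is the smallest LP cost compatible with the node means $y$. Hence $\delta(h)$ is the amount by which the LP bound of $H$ drops when we add the unary potentials $-h_ix_i$. This remains true if the positive costs are changed.

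The next lemma describes a primal and a dual solution of the perturbed problem, using the usual flow form of the dual [9].

**Lemma 2.** *Let $H$ be a conflict system of size $m$. One maximum flow in a network with $O(m)$ arcs, and $O(m\log m)$ further operations, give a maximiser $y$ for $\delta(h)$ with entries in $\{-1,0,1\}$. They also give a nonnegative matrix $P_h$, indexed by literals and with $O(m)$ nonzero entries, such that:*

*(i) row $a$ sums to at most $h(a)_+$, column $b$ sums to at most $(-h(b))_+$, and all entries sum to $\|h\|_1-\delta(h)$;*

*(ii) every assignment $x$ satisfies*
$$\sum_{a,b}P_h(a,b)\,|x(a)-x(b)|\le6H(x)+2\delta(h)+2\delta(-h).$$

We call this computation a *solve*, and we assume that it is carried out by a fixed deterministic routine.

### 3.2 Case 1: Binary Pairwise Potentials

For an integer $K\ge1$ put
$$\beta_K(\kappa)=\frac{\ln(\kappa+2)}K+\sqrt{\ln(\kappa+2)} .$$

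**Theorem 1.** *There is a randomised algorithm which takes a binary pairwise MRF, the solutions $\mu^*$ and $\bar\theta$, and an integer $K\ge1$. It uses $2^{O(K^2)}\log^{O(1)}m$ solves on the fractional part and $2^{O(K^2)}m\log^{O(1)}m$ further operations. Its output $x$ agrees with $\mu^*$ on $\mathcal I$ and, with probability at least $1-1/m$, satisfies*
$$E(x)-\mathrm{LB}\le O(\beta_K(\kappa))\cdot\gamma .$$

The choice $K=1$ gives a logarithmic factor with polylogarithmically many solves. Theorem 1 is a consequence of the following statement about arbitrary conflict systems.

**Theorem 2.** *Let $H$ be a conflict system of size $m$, and let $K\ge1$ be an integer. Within the resources of Theorem 1 one can compute an assignment $x$ with the following property. With probability at least $1-1/m$, every assignment $x^*$ satisfies*
$$H(x)\le O(\beta_K(\kappa^*))\cdot H(x^*),$$
*where $\kappa^*$ is the number of conflicts violated by $x^*$.*

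**Corollary 1.** *Fix $\varepsilon\in(0,1]$. For a binary pairwise MRF with integer potentials bounded by a polynomial in $m$, one can compute in $O(m^{1+\varepsilon})$ operations an assignment which, with probability at least $1-1/m$, satisfies*
$$E(x)-\mathrm{LB}\le O\Big(\sqrt{\log(\kappa+2)/\varepsilon}\Big)\cdot\gamma,\qquad\text{where }\kappa\le\min\{m,2\gamma\}.$$
*The same time and factor hold for Min 2CNF Deletion and Min UnCut with polynomially bounded integer weights. There $\kappa$ is the number of clauses or edges deleted by an optimal solution.*

These results rest on a quantitative form of partial optimality. Given an assignment $x$, charge the cost of each violated conflict to one of its variables, and let $\nu_i$ be the total charge of variable $i$.

**Lemma 3.** *Suppose $|h_i|\le\nu_i/2$ for all $i$, and let $y$ be the maximiser from Lemma 2. Put $x'_i=y_i$ if $y_i\ne0$, and $x'_i=x_i$ otherwise. Then $H(x')\le H(x)-2\delta(h)$.*

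Thus a drop of the bound under such a perturbation is converted into a drop of the energy. The main work is to find a suitable perturbation whenever $x$ is far from optimal.

**Lemma 4.** *Let $H$ have size $m$, and let $x$ violate $N\ge1$ conflicts of total cost $\Delta$. Put $\Lambda=\ln(N+2)$, let $K$ be an integer with $1\le K\le\sqrt\Lambda$, and put $\lambda=10^{-8}K/\Lambda$. There is a randomised procedure, within the resources of Theorem 1, which either returns $x'$ with $H(x')\le(1-\lambda/10)\Delta$ or gives up. If some assignment $x^*$ has $H(x^*)\le\lambda\Delta/20$, the procedure gives up with probability at most $m^{-C}$, for any prescribed constant $C$.*

The algorithm applies this procedure until it gives up. Only the last application determines the guarantee, so no losses accumulate. Moreover, only the currently violated conflicts enter $\Lambda$, which is why the factor does not depend on the size of the model.

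### 3.3 Case 2: Higher Order Potentials and Ordered Labels

Let $S=\{1,\dots,k\}$. A function $f$ is *submodular* if $f(z\vee z')+f(z\wedge z')\le f(z)+f(z')$, where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. It is *signed submodular* if it becomes submodular once the order of $S$ is reversed in some of its arguments. The reversals may differ from one potential to another.

This class contains all binary pairwise potentials, all submodular and all supermodular pairwise potentials, and every nonnegative reward for a fixed binary pattern.

**Theorem 3.** *Suppose that all potentials are signed submodular, have order at most $r$, and are given as tables of rational numbers. In randomised polynomial time one can compute an assignment which, with probability at least $1-1/m$, satisfies*
$$E(x)-\mathrm{LB}\le O\Big(r^2\sqrt{\log\big(rk(\kappa+2)\big)}\Big)\cdot\gamma .$$

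Some restriction on the potentials is necessary. With three labels and the potentials $[x_i=x_j]$ we have $\mathrm{LB}=0$, so any finite factor would decide 3-colourability.

## 4 Related Work

Partial optimality and its flow formulation come from roof duality [3, 9]. Their counterparts for message passing and DD were studied in [4, 5], and extensions to ordered labels and higher orders in [10, 11]. The QPBO-I heuristic [12] also overwrites a current assignment with the integral parts of modified problems, but it has no approximation guarantee.

The factor $O(\sqrt{\log n})$ for Min 2CNF Deletion and Min UnCut is due to Agarwal, Charikar, Makarychev and Makarychev [7], building on [13]. Faster primal-dual versions are due to Arora and Kale [8]. For unweighted instances, Kratsch and Wahlström [14] obtain factors which are polylogarithmic in the optimum. A recent preprint [15] shows that every constant factor is NP-hard for Min UnCut. Since $\mathrm{LB}=0$ for that problem, the hardness applies to our setting too.

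The proof of Lemma 4 adapts methods developed for sparsest cut. These are the cut-matching game [16], matrix multiplicative weights [8], Sherman's chaining along correlated Gaussian directions [17, 18], and routing in both directions for directed graphs [19]. Lemma 5 below is a weighted and fractional version of Sherman's theorem, and the use of reverse hypercontractivity in it is his idea. We include a direct proof of the version we need.

The closest fast algorithm we know for frustrated problems is that of Soma, Ye and Yoshida [20]. They approximate the bipartiteness ratio within $O(\log n)$ by a skew-symmetric cut-matching game, and they lose a further logarithmic factor for Min UnCut. Lemma 3 is what avoids such a loss here. Its use of the violated constraints as terminals resembles iterative compression [21]. The reduction behind Theorem 3 extends the approximation of submodular set functions by directed cuts [22].

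## 5 An Illustrative Example

We show that tree minimisers at a dual optimum need not satisfy any bound like Theorem 1. For $0<\epsilon<1$ let
$$T(x_1,x_2,x_3)=[x_1\ne x_2]+[x_1=x_3]+\epsilon\,[x_2=1,x_3=-1]+[x_2=-1,x_3=1],$$
and consider two such triangles joined by a bridge:
$$E(x)=T(x_1,x_2,x_3)+T(x_4,x_5,x_6)+\epsilon\,[x_1=x_4].$$
The LP relaxation has value $0$, and its unique optimum is fractional at every node. The assignment $(1,1,-1,1,1,-1)$ shows that $\gamma\le3\epsilon$.

Take any decomposition into spanning trees which splits each edge potential in positive proportions among the trees containing it. Every tree has minimum $0$, so the zero dual vector is optimal. Every tree also contains the bridge, so each of its minimisers has $x_1=-1$ or $x_4=-1$. Since $T(-1,\cdot,\cdot)\ge1$, all these minimisers have energy at least $1$. Their excess over $\mathrm{LB}$ is therefore at least $1/(3\epsilon)$ times the gap, however many trees are used.

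## 6 Conclusion

For binary pairwise MRFs, a small number of perturbed solves completes the integral part of the LP relaxation, with an excess energy of $O(\sqrt{\log(\kappa+2)})$ times the duality gap. Both sides of the relaxation are used: the integral parts improve the assignment, and the dual solutions determine what to perturb next. A guarantee of the same kind holds for signed submodular potentials of higher order.

We have not optimised the constants, which are large, and we report no experiments. We do not know whether polylogarithmically many solves suffice for the square root factor, or what the right dependence on $r$ is in Theorem 3.

---

# Supplementary Material

## A Proofs of Lemmas 1, 2 and 3

**Proof of Lemma 1.** On an edge inside $\mathcal F$, the edge marginal of $\mu^*$ has uniform node marginals. Its support therefore contains both diagonal entries or both off-diagonal entries, and $\bar\theta$ vanishes on them. This gives the form of the conflicts.

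The inequality follows from (1) by dropping nonnegative terms. Now let $x$ agree with $\mu^*$ on $\mathcal I$. If $\alpha$ contains at most one node of $\mathcal F$, then $x_\alpha$ lies in the support of $\mu^*_\alpha$. Hence all the dropped terms vanish. $\Box$

**Proof of Lemma 2.** Build a network on the literals, a source and a sink. A literal $a$ with $h(a)>0$ receives an arc of capacity $h(a)$ from the source. A literal $b$ with $h(b)<0$ sends an arc of capacity $-h(b)$ to the sink. Each conflict $\{a,b\}$ gives two arcs $a\to\neg b$ and $b\to\neg a$, of capacity $c_{ab}/2$ each. Write the value of a maximum flow as $\|h\|_1-d$.

Let $A$ be the source side of a minimum cut, and put $y(a)=[a\in A]-[\neg a\in A]$. The arcs at the source and the sink contribute $\|h\|_1-\langle h,y\rangle$ to this cut. Of the two arcs of a conflict $\{a,b\}$, at least $(y(a)+y(b))_+$ are cut. Hence
$$\langle h,y\rangle-H(y)\ge d.$$

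Decompose the flow into paths and cycles. Let $P_h(a,b)$ be the flow on the paths whose first literal is $a$ and whose last literal is $b$. Dynamic trees [23] produce these $O(m)$ entries in $O(m\log m)$ operations. Property (i) holds with $d$ in place of $\delta(h)$. For every $z$ with $\|z\|_\infty\le1$ we have
$$\sum_{a,b} P_h(a,b)\,(z(a)-z(b))_+\le2H(z),\qquad \sum_{a,b} P_h(a,b)\,(z(a)-z(b))\ge2\langle h,z\rangle-2d. \tag{2}$$
The first inequality follows by summing the positive drops of $z$ along each path and using the capacities. The second would be an equality if all source and sink arcs were saturated, and the unused capacity is $d$ on each side.

Together the inequalities (2) give $\langle h,z\rangle-H(z)\le d$. So $d=\delta(h)$ and $y$ is a maximiser. Finally, $|t|=2t_+-t$ and (2) bound the sum in (ii) by $4H(x)-2\langle h,x\rangle+2\delta(h)$. It remains to note that $-\langle h,x\rangle\le H(x)+\delta(-h)$. $\Box$

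**Proof of Lemma 3.** Call a conflict *touched* if $y$ is nonzero on one of its variables. An untouched conflict is violated by $x'$ exactly when it is violated by $x$. Such violated conflicts have total cost at most
$$H(x)-\sum_{i:\,y_i\ne0}\nu_i\le H(x)-2\langle h,y\rangle.$$
If a touched conflict $\{a,b\}$ is violated by $x'$, then $y(a)$ and $y(b)$ lie in $\{0,1\}$ and are not both zero. This conflict therefore contributes at least $c_{ab}/2$ to $H(y)$. Hence
$$H(x')\le H(x)-2\langle h,y\rangle+2H(y)=H(x)-2\delta(h).\qquad\Box$$

## B A Chaining Lemma

The following lemma is required for the proof of Lemma 4. Let $N$, $\Lambda$ and $K$ be as there, so that $K^2\le\Lambda=\ln(N+2)$. Consider at most $2N$ points $a$, each with a vector $v(a)\in\mathbb R^d$, and a positive probability distribution $\pi$ on them.

Suppose that nonnegative matrices $M_g$, depending measurably on $g\in\mathbb R^d$, satisfy:

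- (M1) row $a$ and column $a$ of $M_g$ each sum to at most $\pi(a)$
- (M2) $M_{-g}=M_g^{\mathsf T}$
- (M3) $M_g(a,b)>0$ implies $\langle g,v(b)-v(a)\rangle\ge\frac12$
- (M4) for a standard Gaussian $g$, the expected sum of all entries is at least $\frac1{100}$.

Put $p=1/(2K)$ and $\rho=\sqrt{(1-p)/(1+p)}$. Take independent standard Gaussian vectors $g_0,\xi_1,\dots,\xi_K$, and let
$$g_t=\rho g_{t-1}+\sqrt{1-\rho^2}\,\xi_t.$$
A random walk starts at an independent point $a_0\sim\pi$. In step $t$ it moves from $a_{t-1}=a$ to $a_t=b$ with probability $M_{g_t}(a,b)/\pi(a)$, and it dies with the remaining probability. Let $\mathcal S$ be the event that the walk survives $K$ steps, and let $\mathbb E_*$ denote expectation conditioned on $\mathcal S$.

**Lemma 5.** *We have $q:=\Pr[\mathcal S]\ge e^{-36K^2}$. Moreover, some $t\le K$ satisfies*
$$\mathbb E_*\|v(a_t)-v(a_0)\|^2\ge\frac{K^2}{7056\,\Lambda}.$$

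**Proof.** *Survival.* By (M2), the matrix $\mathbb EM_g$ is symmetric. Repeatedly delete any point $a$ whose row sum in this matrix, taken over the remaining points, is below $\pi(a)/400$. This removes entries of total weight at most $1/200$. By (M4) and (M1), the remaining set $\mathcal R$ has $\pi(\mathcal R)\ge1/200$. For $a\in\mathcal R$, the function
$$d_a(g)=\sum_{b\in\mathcal R}M_g(a,b)/\pi(a)$$
takes values in $[0,1]$ and has mean at least $1/400$.

Let $U_\rho f(g)=\mathbb Ef(\rho g+\sqrt{1-\rho^2}\,\xi)$ be the Gaussian noise operator. Borell's reverse hypercontractive inequality [24] states that $\|U_\rho f\|_{p'}\ge\|f\|_p$ whenever $f\ge0$, $p'<p<1$ and $\rho^2\le(1-p)/(1-p')$. With $p'=-p$ it gives
$$\mathbb E(U_\rho f)^{-p}\le1/\mathbb Ef^p,$$
unless $f=0$ almost everywhere. By the Cauchy–Schwarz inequality,
$$400^{-2}\le\big(\mathbb E\sqrt{d_a}\big)^2\le\mathbb E\big[d_a(U_\rho f)^p\big]\cdot\mathbb E(U_\rho f)^{-p}.$$
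Therefore every bounded $f\ge0$ and every $a\in\mathcal R$ satisfy
$$\mathbb E\big[d_a(U_\rho f)^p\big]\ge400^{-2}\,\mathbb Ef^p. \tag{3}$$

For $b\in\mathcal R$, let $\pi(b)f_{t,b}(g)$ be the probability, given $g_t=g$, that the walk is alive after step $t$, has stayed in $\mathcal R$, and has $a_t=b$. Thus $f_{0,b}=1$. Given $g_{t-1}$, the first $t-1$ steps are independent of $g_t$. Since the pair $(g_{t-1},g_t)$ is exchangeable, it follows that
$$f_{t,b}(g)=\sum_{a\in\mathcal R}\frac{M_g(a,b)}{\pi(b)}\,U_\rho f_{t-1,a}(g).$$
The coefficients in this sum add up to at most $1$. Put $\Phi_t=\sum_{b\in\mathcal R}\pi(b)\,\mathbb Ef_{t,b}^p$. Concavity of the $p$-th power and (3) give
$$\Phi_t\ge\sum_{a\in\mathcal R}\pi(a)\,\mathbb E\big[d_a(U_\rho f_{t-1,a})^p\big]\ge400^{-2}\,\Phi_{t-1}.$$
Hence $\Phi_K\ge400^{-3K}$. By Jensen's inequality,
$$q\ge\Phi_K^{1/p}\ge400^{-6K^2}\ge e^{-36K^2}.$$

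*Displacement.* Put $s_t=v(a_t)-v(a_0)$ while the walk is alive, and $s_t=0$ afterwards. Let $D^2=\max_{t\le K}\mathbb E_*\|s_t\|^2$. On $\mathcal S$, property (M3) gives
$$\langle g_t,s_t\rangle\ge\rho\langle g_{t-1},s_{t-1}\rangle+\sqrt{1-\rho^2}\,\langle\xi_t,s_{t-1}\rangle+\tfrac12 .$$
Since $\rho\ge1-p$, we have $\rho^K\ge\frac12$. Iterating, we obtain on $\mathcal S$
$$\langle g_K,s_K\rangle\ge\frac K4+Z,\qquad Z=\sqrt{1-\rho^2}\sum_{t=1}^K\rho^{K-t}\langle\xi_t,s_{t-1}\rangle . \tag{4}$$

Without conditioning on $\mathcal S$, each summand of $Z$ is a centred Gaussian given the past. The sum of the conditional variances is
$$V=(1-\rho^2)\sum_{t=1}^K\rho^{2(K-t)}\|s_{t-1}\|^2.$$
So $\mathbb E\exp(-\sigma Z-\sigma^2V/2)=1$ for every $\sigma>0$. Conditioning on $\mathcal S$ and applying Jensen's inequality, we get
$$-\sigma\,\mathbb E_*Z-\tfrac12\sigma^2\,\mathbb E_*V\le\ln(1/q)\le36\Lambda .$$
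Here $\mathbb E_*V\le D^2$, because $1-\rho^2\le1/K$. Optimising over $\sigma$ gives $-\mathbb E_*Z\le D\sqrt{72\Lambda}$.

Let $\Gamma$ be the maximum of $|\langle g_K,v(b)-v(a)\rangle|/\|v(b)-v(a)\|$ over the pairs with $v(a)\ne v(b)$. There are at most $2N^2$ unordered pairs, so
$$\mathbb Ee^{\Gamma^2/4}\le2\sqrt2\,N^2\le e^{3\Lambda}.$$
The same use of Jensen's inequality gives $\mathbb E_*\Gamma^2\le4(3\Lambda+36\Lambda)=156\Lambda$. Hence
$$\mathbb E_*\langle g_K,s_K\rangle\le\mathbb E_*\big[\Gamma\|s_K\|\big]\le D\sqrt{156\Lambda}.$$
Taking $\mathbb E_*$ in (4) now yields
$$K/4\le(\sqrt{72}+\sqrt{156})\,D\sqrt\Lambda\le21D\sqrt\Lambda.$$
As $84^2=7056$, the claim follows. $\Box$

## C Proof of Lemma 4

For the analysis, fix $x^*$ with $H(x^*)\le\lambda\Delta/20$. Put $\eta=\lambda e^{-36K^2}$.

Every perturbation below satisfies $|h_i|\le\nu_i/2$. As soon as a solve has $\delta(h)>\lambda\Delta/20$, the procedure returns the assignment from Lemma 3, which has the required cost. We must show that this happens with high probability.

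**Step 1: tests.** Let $\mathcal U=\{i:\nu_i>0\}$, so that $|\mathcal U|\le N$. Give each of the two literals $a$ of $i\in\mathcal U$ the weight $\pi(a)=\nu_i/(2\Delta)$. This defines a probability distribution. For $z\in\mathbb R^{\mathcal U}$ put
$$\|z\|_\pi^2=\sum_a\pi(a)z(a)^2.$$
Every assignment has norm $1$.

A *test* is a quadratic form $Q=Q^+-Q^-$, where both $Q^\pm$ are nonnegative combinations of squares $(z(a)-z(b))^2$ and satisfy $Q^\pm(z)\le\|z\|_\pi^2$. The terms $z(a)^2=\frac14(z(a)-z(\neg a))^2$ are allowed. On a family of vectors $v=(v_i)$ we evaluate these forms by replacing squares with squared Euclidean norms.

A test is *valid* if $Q(x^*)\le0$. It *fires* on $v$ if $Q^+(v)-2Q^-(v)\ge2\eta$.

**Step 2: finding a test.** Let $\|v\|_\pi=1$. We describe a trial with at most $2K$ solves. With probability at least $\eta$, it either ends the procedure with an improvement or finds a valid test which fires on $v$. The trial evaluates three kinds of tests.

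*(a) Norm test.* Let $\mathcal B=\{a:\|v(a)\|^2>9\}$, and put
$$Q^+(z)=\sum_{a\in\mathcal B}\pi(a)z(a)^2,\qquad Q^-(z)=\pi(\mathcal B)\|z\|^2_\pi.$$
This test vanishes on assignments, so it is valid. Also $Q^-(v)\le Q^+(v)/9$.

Suppose from now on that it does not fire. Then $Q^+(v)<\frac14$. The literals with $\|v(a)\|^2<\frac14$ contribute at most $\frac14$ to $\|v\|_\pi^2$. Hence the literals with $\frac14\le\|v(a)\|^2\le9$ have total weight at least $\frac1{18}$.

*(b) Flow test.* For a vector $g$ define $h=h_g$ by
$$h_i=-\tfrac12\nu_i\operatorname{sign}\langle g,v_i\rangle\quad\text{if }i\in\mathcal U\text{ and }|\langle g,v_i\rangle|\ge\tfrac14,$$
and $h_i=0$ otherwise. Then $\|h_g\|_1/\Delta$ is the total weight of the literals with $\langle g,v(a)\rangle\le-\frac14$. A standard normal variable is below $-\frac12$ with probability more than $0.3$. So for a standard Gaussian $g$, part (a) gives
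$$\mathbb E\|h_g\|_1/\Delta\ge\tfrac1{60}. \tag{5}$$

Solve for $h$ and for $-h$, and put
$$\tilde M_g=\frac{P_h+P_{-h}^{\mathsf T}}{2\Delta}.$$
By Lemma 2(i) and $h_{-g}=-h_g$, these matrices satisfy (M1), (M2) and (M3). Consider the test
$$Q^+(z)=\tfrac14\sum_{a,b}\tilde M_g(a,b)(z(a)-z(b))^2,\qquad Q^-(z)=\tfrac\lambda4\|z\|_\pi^2 .$$
The bound $Q^+(z)\le\|z\|_\pi^2$ follows from (M1).

If neither solve ends the procedure, this test is valid. Indeed, $(x^*(a)-x^*(b))^2=2|x^*(a)-x^*(b)|$, so Lemma 2(ii) gives
$$4Q^+(x^*)\le\frac{12H(x^*)+4\delta(h)+4\delta(-h)}\Delta\le\lambda .$$

Call $g$ *quiet* if $\delta(\pm h_g)\le\lambda\Delta/20$ and $4Q^+(v)\le3\lambda$. This property is unchanged when $g$ is replaced by $-g$. If $g$ is not quiet, then either the procedure ends or the flow test fires, because $\lambda/4\ge2\eta$.

The trial draws $g_1,\dots,g_K$ as in Section B and performs (b) for each of them. If a Gaussian vector fails to be quiet with probability at least $\frac1{1000}$, the trial already succeeds with probability at least $\eta$. We therefore assume the opposite.

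*(c) Triangle tests.* For quiet $g$, obtain $M_g$ from $\tilde M_g$ by deleting the entries with $\|v(a)-v(b)\|^2>3000\lambda$. The deleted entries sum to at most $\frac1{1000}$. For other $g$ put $M_g=0$.

Properties (M1), (M2) and (M3) are preserved. By (5), Lemma 2(i) and $\|h_g\|_1\le\Delta$, the expected sum of the entries of $M_g$ is at least
$$\tfrac1{60}-\tfrac1{1000}-\tfrac\lambda{20}-\tfrac1{1000}\ge\tfrac1{100}.$$
So (M4) holds, and Lemma 5 applies. For $1\le t\le K$ define
$$Q_t^+(z)=\frac1{4K}\,\mathbb E\Big[\mathbf 1_{\mathcal S}\,(z(a_t)-z(a_0))^2\ \Big|\ g_1,\dots,g_K\Big],$$
$$Q_t^-(z)=\frac1{4K}\,\mathbb E\Big[\mathbf 1_{\mathcal S}\sum_{l=1}^K(z(a_l)-z(a_{l-1}))^2\ \Big|\ g_1,\dots,g_K\Big].$$

Given $g_1,\dots,g_K$, the walk is at a literal $a$ at any fixed time with probability at most $\pi(a)$. This follows by induction from (M1). Hence $Q^\pm_t(z)\le\|z\|_\pi^2$. These tests are valid, since squared differences of signs satisfy the triangle inequality.

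For the index $t$ from Lemma 5, the bound $K^2/(7056\Lambda)\ge14000\lambda K$ gives
$$\mathbb E\big[Q_t^+(v)-2Q_t^-(v)\big]\ge\frac q{4K}\,(14000-6000)\,\lambda K\ge2000\eta .$$
The random variable in brackets is at most $1$. So this test fires with probability at least $\eta$, which completes Step 2.

**Step 3: combining the tests.** We represent each test by its symmetric matrix $A$ in the coordinates $\sqrt{\nu_i/\Delta}\;z_i$. Its operator norm is at most $1$. Put
$$j=\lceil3\Lambda/\eta\rceil,\qquad J=2j+1,\qquad T=\lceil6J/\eta\rceil .$$
The procedure runs for at most $T$ rounds. After finding tests with matrices $A_1,\dots,A_t$, it considers
$$B_t=I-\frac1{2T}\sum_{l\le t}A_l,\qquad W=B_t^{\,j}.$$
All eigenvalues of $B_t$ lie in $[\frac12,\frac32]$.

Let $w_i$ be row $i$ of $W$, divided by $\sqrt{\nu_i/\Delta}\,\|W\|_F$. A test $Q$ with matrix $A$ then satisfies
$$Q(w)=\frac{\operatorname{tr}(AB_t^{J-1})}{\operatorname{tr}B_t^{J-1}}.$$
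The procedure does not compute $W$. It computes $WG$ for a fresh Gaussian matrix $G$ with $O(\log m)$ columns, and defines $v$ from $WG$ in the same way, so that $\|v\|_\pi=1$. By the Johnson–Lindenstrauss lemma [25], all pairs of literals satisfy
$$0.9\,\|w(a)-w(b)\|^2\le\|v(a)-v(b)\|^2\le1.1\,\|w(a)-w(b)\|^2, \tag{6}$$
except with a probability which can be made smaller than any fixed power of $1/m$.

The procedure now runs $O(\eta^{-1}\log m)$ trials on $v$ and takes a firing test as $A_{t+1}$. It gives up if all trials fail or if $T$ rounds are completed. We have $T=m^{O(1)}$, because $K^2\le\Lambda\le\ln(m+2)$. Hence, with probability at least $1-m^{-C}$, every round satisfies (6) and contains a successful trial. We show that in this event $T$ rounds cannot be completed, so that an improvement is returned.

By (6), a firing test satisfies
$$Q(w)\ge\frac{Q^+(v)}{1.1}-\frac{Q^-(v)}{0.9}\ge\frac{Q^+(v)-2Q^-(v)}{1.1}\ge\eta .$$
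Put $\Psi_t=\operatorname{tr}B_t^J$ and $\zeta=J/T\le\eta/6$, and expand $\operatorname{tr}\big(B_t-A_{t+1}/(2T)\big)^J$. The linear term is
$$-\frac\zeta2\operatorname{tr}(A_{t+1}B_t^{J-1})\le-\frac{\zeta\eta}2\operatorname{tr}B_t^{J-1}\le-\frac{\zeta\eta}3\,\Psi_t .$$
By Hölder's inequality for Schatten norms, any product of $l$ factors $A_{t+1}$ and $J-l$ factors $B_t$ has trace at most $\operatorname{tr}B_t^{J-l}\le2^l\Psi_t$ in absolute value. So the terms with $l\ge2$ contribute at most $(e^\zeta-1-\zeta)\Psi_t\le\zeta^2\Psi_t$.

It follows that $\Psi_{t+1}\le(1-\zeta\eta/6)\Psi_t$. After $T$ rounds we would have
$$\Psi_T\le Ne^{-J\eta/6}\le Ne^{-\Lambda}<1.$$
On the other hand, all tests are valid and $\|x^*\|_\pi=1$. So the positive definite matrix $B_T$ would have an eigenvalue of at least $1$, giving $\Psi_T\ge1$. This is a contradiction.

**Step 4: resources.** The numbers $j$, $T$ and $1/\eta$ are all at most $2^{O(K^2)}\log^{O(1)}m$, and so is the number of solves. The matrices $\tilde M_g$ and $M_g$ have $O(m)$ nonzero entries. The matrix of a triangle test is kept implicitly. It is applied to a vector in $O(K^2m)$ operations, by forward and backward passes along the walk. Evaluating tests and computing $WG$ therefore take $2^{O(K^2)}m\log^{O(1)}m$ operations in total. $\Box$

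## D Proofs of Theorems 1 and 2 and of Corollary 1

**Proof of Theorem 2.** Let $c^\circ$ be the least number, among $0$ and the costs, such that some assignment $x^\circ$ avoids all conflicts of cost above $c^\circ$. Binary search finds both with $O(\log m)$ linear-time 2-SAT tests. If $c^\circ=0$, we return $x^\circ$. Otherwise every assignment violates a conflict of cost at least $c^\circ$.

For each $\tau=2^lc^\circ$ with integer $|l|\le\lceil\log_2m\rceil$, let $H_\tau$ be the system with the same conflicts and the costs $\max\{c_{ab},\tau\}$. Starting from $x^\circ$, apply Lemma 4 to $H_\tau$ repeatedly until the procedure gives up. In each application use the parameter
$$K'=\min\{K,\lfloor\sqrt\Lambda\rfloor\}.$$
Among $x^\circ$ and the final assignments of these runs, return the one with the least value of $H$.

The value $H_\tau(x^\circ)$ is at most $m\max\{c^\circ,\tau\}$, whereas every assignment has $H_\tau\ge\max\{c^\circ,\tau\}$. Since $\lambda=\Omega(1/\log m)$, each run makes $O(\log^2m)$ applications. This gives the resource bounds. By a union bound, with probability at least $1-1/m$ the procedure never gives up while the hypothesis in the last sentence of Lemma 4 holds. Assume this event.

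Let $x^*$ be any assignment. It violates $\kappa^*\ge1$ conflicts, of total cost $\gamma^*=H(x^*)\ge c^\circ$. If $\gamma^*\ge mc^\circ$, then $H(x^\circ)\le\gamma^*$ and we are done. Otherwise one of the values of $\tau$ satisfies
$$\frac{\gamma^*}{2\kappa^*}\le\tau\le\frac{\gamma^*}{\kappa^*}.$$
For this value, $H_\tau(x^*)\le\gamma^*+\kappa^*\tau\le2\gamma^*$.

Let $x$ be the final assignment of that run, and put $\Delta=H_\tau(x)\ge H(x)$ and $R=\Delta/\gamma^*$. We may assume $R\ge1$. Since the procedure gave up, we have $2\gamma^*>\lambda\Delta/20$. That is,
$$R=O(\Lambda/K')=O\big(\Lambda/K+\sqrt\Lambda\big).$$
Every cost in $H_\tau$ is at least $\tau$, so $x$ violates $N\le\Delta/\tau\le2\kappa^*R$ conflicts. Hence $\Lambda\le\ln(\kappa^*+2)+\ln(2R)$. It follows that
$$R=O\big(\beta_K(\kappa^*)+\ln(2R)\big).$$
As $\beta_K(\kappa^*)\ge1$, this gives $R=O(\beta_K(\kappa^*))$. $\Box$

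**Proof of Theorem 1.** The system $H$ from Lemma 1 has size $2m$. The restriction of the MAP assignment $x^*$ to $\mathcal F$ violates at most $\kappa$ conflicts, and it has $H(x^*_{\mathcal F})\le\gamma$. Apply Theorem 2 and extend its output by the labels of $\mu^*$ on $\mathcal I$. By Lemma 1, the resulting assignment satisfies
$$E(x)-\mathrm{LB}=H(x_{\mathcal F})\le O(\beta_K(\kappa))\,\gamma.\qquad\Box$$

**Proof of Corollary 1.** Take $K=\max\{1,\lfloor c\sqrt{\varepsilon\ln m}\rfloor\}$, where $c>0$ is a small absolute constant. Then $2^{O(K^2)}=O(m^{\varepsilon/2})$. Since $\kappa\le m$, we also have $\beta_K(\kappa)=O(\sqrt{\log(\kappa+2)/\varepsilon})$.

Obtain $\mu^*$ and $\bar\theta$ from one maximum flow, as in Section 2.2. After scaling by a power of two of order $m$, all capacities in all solves are polynomially bounded integers. Each maximum flow can therefore be computed deterministically in time $m^{1+o(1)}$ [26]. The total is $O(m^{1+\varepsilon})$.

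For Min 2CNF Deletion and Min UnCut we apply Theorem 2 directly. A clause $a\vee b$ is the conflict $\{\neg a,\neg b\}$, and an edge gives the two conflicts describing equal labels. $\Box$

## E Proof of Theorem 3

Compute a dual optimum by linear programming. Adding unary functions preserves signed submodularity, so every $\bar\theta_\alpha$ in (1) is signed submodular and has minimum $0$.

**Reduction to pairwise terms.** Fix $f=\bar\theta_\alpha$, and orient its arguments so that it is submodular. For $i,j\in\alpha$, including $i=j$, put
$$f_{ij}(x_i,x_j)=\min\{f(z):z_i\ge x_i,\ z_j\le x_j\}.$$
If $z$ and $z'$ are feasible for two pairs of arguments, then $z\vee z'$ and $z\wedge z'$ are feasible for their maximum and their minimum. Hence $f_{ij}$ is submodular. Clearly $0\le f_{ij}(x_i,x_j)\le f(x_\alpha)$.

Let $z^{ij}$ attain the minimum defining $f_{ij}(x_i,x_j)$. The tuple $\bigwedge_jz^{ij}$ is at most $x_\alpha$ in every coordinate and at least $x_i$ in coordinate $i$. So
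$$x_\alpha=\bigvee_i\bigwedge_jz^{ij}.$$
A nonnegative submodular function is subadditive under both $\vee$ and $\wedge$. Therefore
$$f(x_\alpha)\le\sum_{i,j\in\alpha}f_{ij}(x_i,x_j)\le r^2f(x_\alpha). \tag{7}$$

**Reduction to conflicts.** Encode $x_i$ by the bits $b_{i,t}=[x_i>t]$ for $1\le t<k$, as in [10]. Each $f_{ij}$ is a polynomial of degree at most two in the bits of $x_i$ and $x_j$. Its quadratic coefficients are the mixed second differences of $f_{ij}$, so they are all nonpositive or all nonnegative.

For each of the two variables, add the penalties $\Omega\,b_{i,t+1}(1-b_{i,t})$, which vanish exactly on valid encodings. Choose $\Omega$, of polynomial bit length, so that the polynomial exceeds $r^2\sum_\alpha\max\bar\theta_\alpha$ whenever one of its variables is invalidly encoded.

The result is a binary pairwise energy with minimum $0$. It is submodular, possibly after complementing all bits of $x_j$, so its LP relaxation is tight [9]. Identity (1), applied to this small energy, writes it as a sum of nonnegative unary and pairwise tables. It is thus a system of $O(k^2)$ conflicts.

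Let $H$ be the sum of these systems over all $\alpha$, $i$ and $j$. By (1) and (7), on valid encodings
$$E(x)-\mathrm{LB}\le H(x)\le r^2\,(E(x)-\mathrm{LB}).$$
The MAP assignment $x^*$ violates no conflict that comes from a potential with $\bar\theta_\alpha(x^*_\alpha)=0$. It therefore violates $O(r^2k^2\kappa)$ conflicts, and $H(x^*)\le r^2\gamma$.

Let $m'\ge m$ be a polynomial bound on the size of $H$, and apply Theorem 2 with $K=\lceil\sqrt{\ln m'}\rceil$. This takes polynomial time and, with probability at least $1-1/m$, gives a bit string of cost
$$O\Big(\sqrt{\log\big(rk(\kappa+2)\big)}\Big)\,r^2\gamma.$$
If the string is not a valid encoding, we replace it by any valid one, which lowers $H$ by the choice of $\Omega$. The encoded assignment satisfies the claimed bound. $\Box$
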